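\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pish}{\pi^{\mathrm{sh}}}

\title{More Seeds, Less Waiting: The Delay of Adaptive\\ Influence Maximization with Partial Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partial-feedback model of Yuan and Tang lets a campaign trade influence against delay, but its guarantees concern influence alone. We ask how many time slots of delay a given approximation ratio requires. Consider the independent cascade model on $n$ nodes with $B$ unit-cost seeds, and let $\OPT$ be the best expected cascade when delay is unlimited. We give a policy with ratio $1-1/e-\epsilon$ that finishes in $O_\epsilon\big(\frac{\OPT}{B}\log\frac{2n}{B}\big)$ slots on every network, however long its cascades are. A campaign that can seed a fixed fraction of the network thus needs only constant delay, while the $\alpha$-Greedy and $\beta$-Greedy policies with fixed positive parameters can wait $\Omega(n)$ slots. We also prove two worst-case lower bounds for directed networks. They allow unlimited computation and hold once $B$ and $n/B$ exceed constants that depend on the ratio. Every ratio of at least $0.382$ requires $\Omega(n/B)$ slots, so our delay is optimal up to the logarithm. Every ratio above $1-1/e$ requires $B^{\Omega(1)}\cdot n/B$ slots, so $1-1/e$ is the threshold for delay bounded by a function of $n/B$.
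\end{abstract}

\section{Introduction}

Influence maximization asks for a few seed users who will start a large cascade in a social network \citep{kempe}. A campaign does better if it observes the cascade of each seed before choosing the next, and the greedy policy that does so is within a factor $1-1/e$ of the best adaptive policy \citep{golovin}. Because these observations take time, \citet{yuan} introduced the \emph{partial-feedback model}, in which seeds may be added while earlier cascades are still running. Their $\alpha$-Greedy and $\beta$-Greedy policies each have a parameter that is meant to trade performance for delay. They bound the performance in terms of the parameter and leave the delay unanalyzed.

We study the other side of this tradeoff: \emph{how many slots must a campaign wait to obtain a given fraction of the optimum?} Under full feedback every additional seed brings an additional wait, so one might expect the answer to grow with the budget $B$. For ratios below $1-1/e$ the worst-case delay instead shrinks as $B$ grows. Our results for unit costs are as follows.

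\begin{enumerate}
\item A \emph{Short-Horizon Greedy} policy has ratio $1-1/e-\epsilon$ and delay $O\big(\frac{\OPT}{\epsilon^3B}\log\frac{n}{\epsilon B}\big)$ on every network (Theorem~\ref{thm:upper}, which also covers non-uniform costs). The relevant time scale is the return per seed. Neither the diameter nor the duration of a cascade appears in the bound.
\item Let $\Gamma$ be the adaptivity gap, so that ratio $1/\Gamma$ is achievable without any delay. Every larger ratio requires $\Omega(n/B)$ slots in the worst case (Theorem~\ref{thm:middle}). This includes all ratios of at least $0.382$.
\item Every ratio above $1-1/e$ requires $\Omega(B^{\delta}\cdot n/B)$ slots in the worst case, where $\delta>0$ depends on the ratio (Theorem~\ref{thm:top}).
\end{enumerate}
Both lower bounds use directed networks, and they require $B$ and $n/B$ to exceed constants that depend on the ratio.

The policy counts only the nodes that a seed will reach within $h$ slots. It may therefore seed a node that a running cascade is certain to reach later, spending budget to save time. If a node reaches $\epsilon h$ new nodes within the horizon, it is worth seeding. If no node does, the remaining network behaves like a subcritical branching process, and little influence lies beyond the horizon.

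\subsection{Related Work}

One line of work counts \emph{batches}, waiting for complete feedback after each. \citet{esfandiari} obtain ratio $1-1/e-\epsilon$ with $O_\epsilon(\log n\log B)$ batches, and \citet{tangyuan} bound the number of batches under a knapsack constraint. These results do not by themselves give a delay below $n$, since one batch can last $\Theta(n)$ slots. \citet{eckles} replace an $\epsilon$ fraction of the seeds by random nodes to limit how far a network must be probed. Combining that device with the batch bounds is a natural route to a delay of $(n/B)\,\mathrm{polylog}(n)$. Theorem~\ref{thm:upper} has $\OPT$ in place of $n$, and a single logarithm of $n/B$.

A second line of work models time explicitly. \citet{vaswani} treat the horizon as unbounded once it is long enough for $B$ successive cascades. \citet{tongwang} analyze greedy seeding under general feedback schedules, and \citet{tong} count only the influence obtained before a deadline. \citet{hop} run the non-adaptive greedy algorithm on hop-limited influence. Their guarantee for general graphs assumes a lower bound on the share of influence that lies within the hop limit, and we need no such assumption.

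A third line concerns the adaptivity gap \citep{chenpeng}. \citet{azevedo} prove that it is $O(\log n/\log\log n)$ on $n$ nodes and that $\Gamma\ge(3+\sqrt5)/2$. Their lower bound reduces the gap to a comparison with independent sampling, and our proof of Theorem~\ref{thm:middle} passes through a similar comparison.

Several of our tools come from earlier work. Lemma~\ref{lem:deplete} adapts the depletion argument of \citet{esfandiari} and \citet{azevedo}. Lemma~\ref{lem:cert} extends the branching comparison of \citet{hammersley} to adaptively chosen sources. We take decreasing thresholds from \citet{badanidiyuru} and virtual time from \citet{golovin}. Lemma~\ref{lem:order} is a bounded-degree hypergraph version of the multiscale ordering instances of \citet{charikar} and \citet{guruswami}, and the gadget used with it is inspired by the partition systems of \citet{feige}.

\section{Network Model and Diffusion Process}

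\subsection{Independent Cascade Model}
The network is a directed graph $G=(V,E)$ with $n$ nodes. Each edge $(u,v)$ is \emph{live} with a known probability $p_{uv}$, independently of the others. The cascade of a seed set $S$ consists of the nodes reachable from $S$ along live edges, and $I(S)$ is its expected size.

Node $v$ has a cost $c_v>0$. We scale the costs so that $\max_v c_v=1$, and we assume that the budget satisfies $1\le B\le n$. Under \emph{uniform cost}, every $c_v$ equals $1$ and $B$ is an integer.

\subsection{The Feedback Model}
Time is divided into slots $0,1,2,\dots$. At the beginning of a slot, a policy may select any number of seeds, which become active at once. During the slot, every active node that has not yet fired \emph{fires}: the states of its outgoing edges are revealed, and the heads of the live ones become active.

We write $\psi$ for the history so far, $X$ for the set of fired nodes, and $A\supseteq X$ for the set of active nodes. Every live edge out of $X$ ends in $A$. Given $\psi$, the edges out of $V\setminus X$ are independent and have their original probabilities.

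\begin{definition}[Short-Horizon Influence]
Let $D_h(A;X)$ be the set of nodes reachable from $A\setminus X$ by a live path of at most $h$ edges in $G-X$. For fixed sets $A$ and $X$, let $g_h(A;X)=\E|D_h(A;X)|$.
\end{definition}
The function $g_h(A;X)$ is nondecreasing in $h$ and nonincreasing in $X$. If $h+1$ slots pass from the state $(X,A)$ without further seeding, the fired set becomes $X\cup D_h(A;X)$.

\section{Problem Formulation}

A policy $\pi$, possibly randomized, chooses seeds from the history and never spends more than $B$. Let $f(\pi)$ be the expected size of its final cascade. Let $\pi^*$ maximize $f$, and put $\OPT=f(\pi^*)$. Since a full-feedback policy can simulate any other, we take $\pi^*$ to be deterministic and to wait for each cascade to end. Note that $\OPT\ge\lfloor B\rfloor\ge B/2$.

\begin{definition}[Delay and Ratio]
The delay of a policy is the index of the slot in which it selects its last seed. The policy has ratio $\rho$ if $f(\pi)\ge\rho\,\OPT$.
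\end{definition}

\begin{definition}[Adaptivity Gap]
Let $\Gamma\in[1,\infty]$ be the supremum of $\OPT/\max_{|S|\le B}I(S)$ over all uniform-cost instances.
\end{definition}
Theorem 4 of \citet{azevedo} states that $\Gamma\ge(3+\sqrt5)/2$. Hence $1/\Gamma<0.382$.

We begin with the two policies of \citet{yuan}. Under uniform cost, both select a node of largest expected marginal gain whenever a condition holds, and otherwise wait. For $\alpha$-Greedy, the average activation probability must be at least $\alpha$, where the average is over nodes whose activation probability is positive. For $\beta$-Greedy, the largest marginal gain must be at least $\beta$ times the expectation of the largest marginal gain after the running cascade has ended.

\begin{proposition}\label{prop:old}
Let $\alpha,\beta\in(0,1]$, $n\ge8/\min\{\alpha,\beta\}$ and $2\le B\le n$. There are uniform-cost networks on $n$ nodes on which $\alpha$-Greedy waits at least $\lfloor\alpha n/4\rfloor$ slots, and $\beta$-Greedy at least $\lfloor n/2\rfloor$ slots, before selecting a second seed.
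\end{proposition}
\emph{Proof:} Take a directed path on $L$ nodes whose edges have probability $1$. Join its last node to each of the other $n-L$ nodes with probability $p$. Both policies first select the start of the path, and no random edge is known before slot $L$.

With $L=\lfloor\alpha n/4\rfloor$ and $p=\alpha/4$, all $n$ nodes have positive activation probability until then, and the average is at most $\alpha/2$. With $L=\lfloor n/2\rfloor$ and $p=1-\beta/4$, the largest marginal gain until then is $\beta/4$, while its expectation after the cascade ends is $1-p^{n-L}\ge1/2$. In both cases the condition fails. $\Box$

\section{Short-Horizon Greedy Policy with Partial Feedback}

This section presents our policy $\pish$ and bounds its performance and its delay. We treat uniform and non-uniform costs together.

\subsection{Policy Description}
The inputs are an accuracy $\epsilon\in(0,1/10]$ and a number $U$ with $\OPT\le U\le n$. Put
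\[
\lambda_k=\frac{2U}{B(1+\epsilon)^k},\qquad
h_k=\Big\lceil\frac{\lambda_k}{\epsilon}\Big\rceil,\qquad
r=3+\Big\lceil2\log_{1+\epsilon}\frac{2n}{\epsilon B}\Big\rceil,
\]
and let $K$ be the first index with $\lambda_K\le\epsilon$. The policy (Algorithm~\ref{alg}) runs phases $k=0,\dots,K$, each consisting of $r$ stages. In phase $k$, the gain of a node $v$ in the state $(X,A)$ is
\[
\Delta_v=g_{h_k}(A\cup\{v\};X)-g_{h_k}(A;X).
\]
A stage selects nodes while their gain per unit cost is at least $\lambda_k$, and then waits $h_k+1$ slots. If a chosen node does not fit in the budget, the policy is \emph{exhausted} and selects nothing more.

\begin{algorithm}[ht]
\caption{Short-Horizon Greedy Policy $\pish$}\label{alg}
\begin{algorithmic}[1]
\FOR{$k=0,\dots,K$}
\FOR{$i=1,\dots,r$}
\WHILE{not exhausted and some $v$ has $\Delta_v\ge\lambda_kc_v$}
\IF{$c_v$ is at most the remaining budget}
\STATE select $v$; $A\leftarrow A\cup\{v\}$;
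\ELSE
\STATE become exhausted;
\ENDIF
\ENDWHILE
\STATE wait $h_k+1$ slots; update $X$ and $A$;
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

To leave room for estimation error, the analysis uses only two properties of the selection rule.
\begin{itemize}
\item[(P1)] Every node selected in phase $k$ has $\Delta_v\ge\lambda_kc_v$.
\item[(P2)] When a wait in phase $k$ begins, either the policy is exhausted or $\Delta_v\le(1+\epsilon)\lambda_kc_v$ for all $v$.
\end{itemize}

\subsection{Performance Analysis}
Let $f(\pi^*|\psi)$ be the expected cascade of $\pi^*$, run from the start, conditioned on the edge states in $\psi$. Theorem~\ref{thm:upper} rests on two lemmas. The first bounds $f(\pi^*|\psi)$, which involves no time limit, by short-horizon quantities. We write $x_+=\max\{x,0\}$.

\begin{lemma}\label{lem:cert}
Consider a history $\psi$ with state $(X,A)$ and an integer $h\ge1$. Put $W=|X|+g_h(A;X)$.
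\begin{itemize}
\item[(a)] For $0<\mu<h$,
\[
\Big(1-\frac{\mu}{h}\Big)f(\pi^*|\psi)\le W+\mu B+\sum_{v\in V}\big(g_h(v;X)-\mu c_v\big)_+ .
\]
\item[(b)] $f(\pi^*|\psi)\le W+\big(2+\frac{2W}{hB}\big)\OPT$.
\end{itemize}
\end{lemma}
\emph{Proof:} All expectations are conditioned on $\psi$. We expose the cascade of $\pi^*$ in pieces. We maintain a queue and a set $Y$ of nodes whose outgoing edges are exposed, starting with $Y=X$.

To \emph{expand} a set $Q$, draw a fresh radius $\ell$ uniformly from $\{1,\dots,h\}$ and run a breadth-first search from $Q\setminus Y$ along the live edges of $G-Y$. Nodes at distance less than $\ell$ have their outgoing edges exposed and join $Y$. Nodes at distance exactly $\ell$ join the queue. Given everything exposed earlier, the expected number of nodes that join $Y$ is at most $g_h(Q;X)$. Because $\ell$ is uniform, the expected number that join the queue is at most $g_h(Q;X)/h$.

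First expand $A$. While the queue contains a node outside $Y$, expand one such node. When none is left, $Y$ is closed under live edges. It then contains the complete cascades of the seeds that $\pi^*$ has chosen so far, so the exposed edges determine its next seed. Expand that seed if it is outside $Y$, and continue in the same way. When $\pi^*$ stops, $Y$ contains its cascade.

(a) Let $C$ be the set of nodes expanded individually, and put $Z=\E\sum_{v\in C}g_h(v;X)$. No node is expanded twice, because it joins $Y$ when it is expanded. Summing over the expansions gives
\[
f(\pi^*|\psi)\le\E|Y|\le W+Z .
\]
Each member of $C$ is a seed of $\pi^*$ or a queued node, and a queued node costs at most $1$. Hence $\E\sum_{v\in C}c_v\le B+(W+Z)/h$. Writing $\Xi$ for the sum in the statement, we get
\[
Z\le\mu\,\E\sum_{v\in C}c_v+\Xi\le\mu B+\frac{\mu}{h}(W+Z)+\Xi .
\]
Thus $(1-\mu/h)(W+Z)\le W+\mu B+\Xi$, which proves (a).

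(b) After the expansion of $A$, we have $\E|Y|\le W$, and the queue $Q$ satisfies $\E|Q|\le W/h$. Given $Q$, emptying the queue adds at most $I(Q)$ nodes in expectation. Splitting $Q$ into sets of at most $\lfloor B\rfloor$ nodes shows that $I(Q)\le(1+2|Q|/B)\OPT$.

Let $Y'$ be the set $Y$ at that point. The nodes added afterwards form the cascade of a policy of cost at most $B$ on $G-Y'$. That policy can be simulated on $G$ without loss, so it contributes at most $\OPT$ in expectation. Adding the three terms proves (b). $\Box$

\medskip
The second lemma shows that each phase makes the sum in Lemma~\ref{lem:cert}(a) small. Put $\mu_k=(1+\epsilon)^2\lambda_k$. Let $\Xi_k$ be the value of $\sum_v(g_{h_k}(v;X)-\mu_kc_v)_+$ at the end of phase $k$, or $0$ if the policy is exhausted by then.

\begin{lemma}\label{lem:deplete}
$\E\sum_{k=0}^K\Xi_k\le\epsilon\,\OPT$.
\end{lemma}
\emph{Proof:} Fix a node $v$ and a phase $k$, and write $h=h_k$ and $a=\mu_kc_v$. Condition on the history at the start of a wait at which the policy is not exhausted. Let $(X,A)$ be the state and $X'=X\cup D_h(A;X)$. Put $g=g_h(v;X)$ and $g'=g_h(v;X')$, so that $g'\le g$.

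In every realization,
\[
D_h(v;X')\subseteq D_h(A\cup\{v\};X)\setminus D_h(A;X).
\]
The edges of $G-X'$ are still unexposed after the wait, so $\E g'=\E|D_h(v;X')|$. By (P2),
\[
\E g'\le\Delta_v\le\frac{a}{1+\epsilon}\le(1+\epsilon)\lambda_k .
\]
If $g>a$, convexity on $[0,g]$ gives $(g'-a)_+\le(g'/g)(g-a)$. If $g\le a$, then $(g'-a)_+=0$. In both cases,
\[
\E(g'-a)_+\le\frac{(g-a)_+}{1+\epsilon}.
\]

Apply the bound on $\E g'$ to the first stage of the phase and this contraction to the other $r-1$ stages. Exhaustion only replaces the quantity by zero, so $\E\Xi_k\le n\lambda_k(1+\epsilon)^{2-r}$. Since $\sum_k\lambda_k\le2n(1+\epsilon)/(\epsilon B)$, the choice of $r$ gives
\[
\E\sum_k\Xi_k\le\frac{2n^2}{\epsilon B}(1+\epsilon)^{3-r}\le\frac{\epsilon B}{2}\le\epsilon\,\OPT .\qquad\Box
\]

\begin{theorem}\label{thm:upper}
Let $\theta=1$ under uniform cost and $\theta=(B-1)/B$ otherwise. On every network,
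\[
f(\pish)\ge(1-9\epsilon)(1-e^{-\theta})\,\OPT ,
\]
and the delay of $\pish$ is always $O\big(\frac{U}{\epsilon^3B}\log\frac{n}{\epsilon B}\big)$. The performance bound holds even if only the nodes activated within this many slots are counted.
\end{theorem}
\emph{Proof:} For $k\le K$ we have $\lambda_k\ge\epsilon/(1+\epsilon)$, so $h_k+1\le4\lambda_k/\epsilon$. All stages together therefore last at most $8r(1+\epsilon)U/(\epsilon^2B)$ slots, which is the stated delay.

During phase $k$, let $W=|X|+g_{h_k}(A;X)$. Let $W_{\mathrm{end}}$ be its value after the last wait, computed with $h_K=1$. Then $\E W_{\mathrm{end}}$ is the expected number of fired nodes two slots later, so it suffices to bound $\E W_{\mathrm{end}}$.

Give a node $v$ selected in phase $k$ the credit $\lambda_kc_v$, and let $M$ be $W$ minus the total credit so far. By (P1), a selection does not decrease $M$. After a wait, $|X|$ has conditional expectation equal to the old $W$, and the new $W$ is at least $|X|$. Hence $M$ is a submartingale that starts at $0$. Let $\overline M\ge0$ be the expectation of its final value.

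For $x\in[0,\theta B)$, let $\sigma(x)$ be the moment just before the selection that takes the total cost above $x$. Put $\Lambda(x)=\lambda_k$ if that selection occurs in phase $k$. If there is no such selection, let $\sigma(x)$ be the end of the last wait and put $\Lambda(x)=0$. In this case the policy was never exhausted, since an exhausted policy has spent at least $\theta B$. We claim that at the stopping time $\sigma(x)$,
\begin{equation}\label{eq:cert}
(1-2\epsilon)f(\pi^*|\psi)\le W+(1+\epsilon)^3B\Lambda(x)+\sum_{k=0}^K\Xi_k+3\epsilon\,\OPT .
\end{equation}
There are three cases.
\begin{itemize}
\item If the selection occurs in phase $0$, Lemma~\ref{lem:cert}(b) with $h=h_0$ gives $f(\pi^*|\psi)\le(1+\epsilon)W+\lambda_0B$.
\item If it occurs in phase $k\ge1$, use Lemma~\ref{lem:cert}(a) with $h=h_k$ and $\mu=\mu_{k-1}=(1+\epsilon)^3\lambda_k$. Here $\mu/h\le2\epsilon$. The sum in the lemma is at most $\Xi_{k-1}$, because $h_k\le h_{k-1}$ and $X$ only grows.
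\item If there is no such selection, use Lemma~\ref{lem:cert}(a) with $h=1$ and $\mu=\mu_K\le1.21\epsilon$. The sum is $\Xi_K$, and $\mu B\le3\epsilon\,\OPT$.
\end{itemize}

Put $y(x)=\overline M+\int_0^x\E\Lambda(z)\,dz$. The credit given before $\sigma(x)$ is at most $\int_0^x\Lambda(z)\,dz$, so optional stopping gives $\E W_{\sigma(x)}\le y(x)$. The total credit is at least $\int_0^{\theta B}\Lambda(z)\,dz$, so $\E W_{\mathrm{end}}\ge y(\theta B)$. The expectation of $f(\pi^*|\psi)$ at $\sigma(x)$ is $\OPT$. Taking expectations in \eqref{eq:cert} and using Lemma~\ref{lem:deplete}, we find that for almost every $x$,
\[
(1+\epsilon)^3B\,y'(x)\ge(1-6\epsilon)\OPT-y(x).
\]
Since $y(0)\ge0$, integration gives
\[
y(\theta B)\ge(1-6\epsilon)\big(1-e^{-\theta/(1+\epsilon)^3}\big)\OPT\ge(1-9\epsilon)(1-e^{-\theta})\OPT .
\]
The last step uses the concavity of $1-e^{-x}$ and the inequality $(1+\epsilon)^{-3}\ge1-3\epsilon$. $\Box$

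\medskip
Taking $U=n$ and rescaling $\epsilon$ gives a bound that does not grow with the network.

\begin{corollary}
Under uniform cost, if $B\ge\gamma n$, then ratio $1-1/e-\epsilon$ is achievable with delay $O\big(\frac{1}{\epsilon^3\gamma}\log\frac{1}{\epsilon\gamma}\big)$.
\end{corollary}

\noindent\textbf{Implementation.} Properties (P1) and (P2) hold if we estimate each $\Delta_v$ to within $\epsilon\lambda_kc_v/2$ and accept $v$ when the estimate is at least $(1+\epsilon/2)\lambda_kc_v$. By Hoeffding's inequality, a number of simulations polynomial in $n$, $1/\epsilon$ and $1/\min_vc_v$ makes all estimates accurate with probability $1-\epsilon/n$. Failures cost at most $\epsilon\,\OPT$ and do not affect the delay. When $\theta\ge1/2$, we can also find a valid $U=O(\OPT)$ with high probability before the campaign starts: by Theorem~\ref{thm:upper}, simulating $\pish$ with $U=n$ estimates $\OPT$ within a constant factor.

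\section{Lower Bounds on the Delay}

In this section costs are uniform, and policies may use unlimited computation. Both bounds use many independent copies of a fixed gadget. A useful seed acts on many copies at once, but its effect arrives only after $T$ slots. A seed placed to shorten this wait affects only one copy. Throughout, $\eta\in(0,1/10]$ is a small constant.

\subsection{Network Construction}

\begin{definition}[Gadget and Design]
A gadget is a network $H$ with nonnegative node weights $w_x$ summing to $1$, together with a finite set of moves. A move assigns a triggering probability to each node of $H$. A design consists of $m$ copies of a gadget and a list of bundles, where a bundle is a set of at most $N$ moves in distinct copies.
\end{definition}

Suppose that a design satisfies
\begin{equation}\label{eq:design}
m\ge B/\eta\qquad\text{and}\qquad m|H|+N\cdot(\text{number of bundles})\le CB,
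\end{equation}
where $|H|$ is the number of nodes of $H$. For $n\ge8CB/\eta$, put $T=\lfloor\eta n/(8CB)\rfloor$ and build the following network on top of the $m$ copies.
\begin{itemize}
\item Each bundle has a \emph{control node}. For each of its moves, a private path of $T$ new nodes leaves the control node, with edge probabilities $1$. The last node of the path has edges into the corresponding copy, with the probabilities of the move.
\item Each node $x$ of each copy has $\lfloor w_xn/(2m)\rfloor$ private leaves, attached by edges of probability $1$.
\item Isolated nodes bring the total to $n$. This is possible because there are at most $n/2$ leaves and at most $2CBT\le n/2$ other nodes.
\end{itemize}

Seeding a control node \emph{plays} its moves. A node is \emph{triggered} by a move if the edge of that move to the node is live. The \emph{value} of a copy is the total weight of its eventually active nodes. A copy becomes \emph{spoiled} when the policy seeds one of its nodes or a node of a private path leading to it.

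We divide time into \emph{epochs} of $T$ consecutive slots. As long as a copy is unspoiled, the edges of a move played in it remain unexposed throughout the epoch in which the move is played.

\begin{lemma}\label{lem:assembly}
The network has the following properties.
\begin{itemize}
\item[(a)] If some policy makes the expected average value of the copies at least $a$, then $\OPT\ge(a-\eta)n/2$.
\item[(b)] Suppose that every policy that seeds only in the first $R$ epochs has expected average value at most $a'$, where spoiled copies count as $0$. Then every policy with expected delay at most $\eta RT$ has $f(\pi)\le(a'+4\eta)n/2$.
\end{itemize}
\end{lemma}
\emph{Proof:} The number of active nodes differs from $n/2$ times the average value by at most
\[
m|H|+2CBT+B\le4CBT\le\eta n/2 .
\]
The three terms account for rounding, for the nodes that are neither leaves nor isolated, and for directly seeded nodes. This proves (a).

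For (b), stop the policy from seeding after $R$ epochs. By Markov's inequality this changes the run with probability at most $\eta$, so it loses at most $\eta n$. At most $B\le\eta m$ copies are spoiled. Adding these errors proves (b). $\Box$

\subsection{Ratios Above $1/\Gamma$}

\begin{theorem}\label{thm:middle}
For every $\rho\in(1/\Gamma,1]$, and in particular for every $\rho\in[0.382,1]$, there is $c>0$ with the following property. For all $B\ge1/c$ and $n\ge B/c$, there is a network on $n$ nodes with $\OPT\ge cn$ on which every policy with ratio $\rho$ has expected delay at least $cn/B$.
\end{theorem}
\emph{Proof:} Choose a network $H$ and a budget $k$ whose adaptive optimum $a_1|H|$ and non-adaptive optimum $a_0|H|$ satisfy $a_0<\rho a_1$. Choose $\eta$ so that $a_0+10\eta<\rho(a_1-3\eta)$. Give the nodes of $H$ equal weights. For each node $x$ there is one move, which triggers $x$ with probability $\eta$ and triggers nothing else.

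Put $N=\lceil2k/\eta^2\rceil$. For an integer $m_0\ge N/\eta$, put $b=\lceil(1+\eta)km_0/(\eta N)\rceil$. Fix $m_0$ so large that
\[
\Pr[\mathrm{Bin}(bN,\eta)<km_0]\le\eta .
\]
The design has $\lfloor B/b\rfloor$ groups of $m_0$ copies. Every set of at most $N$ moves in distinct copies of one group is a bundle, listed $b$ times. For $B\ge b/\eta$ we have
\begin{equation}\label{eq:load}
\frac{NB}{m}\le\frac{Nb}{(1-\eta)m_0}\le(1+4\eta)\frac{k}{\eta}.
\end{equation}
Hence \eqref{eq:design} holds with $C$ independent of $B$.

\emph{A policy that waits.} Spend $b$ seeds on each group, with full feedback. In each copy, follow the optimal adaptive policy for $H$, repeating each move until it triggers its node. A copy is finished after $k$ successes. Each seed plays moves in $N$ unfinished copies of the group, or in all of them if fewer remain.

If $N$ or more copies of a group are unfinished at the end, then $bN$ attempts produced fewer than $km_0$ successes. The expected fraction of unfinished copies is therefore at most $N/m_0+\eta\le2\eta$. By Lemma~\ref{lem:assembly}(a), $\OPT\ge(a_1-3\eta)n/2$.

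\emph{Policies that seed only in the first epoch.} Condition on the history at the end of that epoch. No edge of an unspoiled copy, or of a move played in it, has been exposed. If such a copy received $j_x$ moves at node $x$, put $y_x=-j_x\ln(1-\eta)$. Its conditional expected value is
\[
\Phi(y)=\sum_{z\in H}w_z\,\E\Big[1-\exp\Big(-\sum_{x\in P_z}y_x\Big)\Big],
\]
where $P_z$ is the set of nodes that reach $z$ along live edges of $H$. Put $y=0$ for spoiled copies.

The function $\Phi$ is concave and $\Phi(0)=0$. If $\|y\|_1\le k$, then $\Phi(y)\le a_0$. To see this, make $k$ independent draws, each returning $x$ with probability $y_x/k$. They form a non-adaptive seed set, and they miss a set $P$ with probability at most $\exp(-\sum_{x\in P}y_x)$.

At most $NB$ moves are played. By \eqref{eq:load}, the mean $\bar y$ of $y$ over copies and histories has $\|\bar y\|_1\le(1+6\eta)k$. By concavity, the expected average value is at most $\Phi(\bar y)\le(1+6\eta)a_0\le a_0+6\eta$. Lemma~\ref{lem:assembly}(b) with $R=1$ now shows that a policy with expected delay at most $\eta T$ has
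\[
f(\pi)\le(a_0+10\eta)n/2<\rho\,\OPT .
\]
Since $T=\Omega(n/B)$, the theorem follows. $\Box$

\subsection{Ratios Above $1-1/e$}

We next force a policy to use many epochs while keeping the design of size $O(B)$. The gadget will reward only long sequences of moves that are played in a prescribed order. Lemma~\ref{lem:order} arranges these orders so that no schedule with few epochs respects many of them.

Write $[B]=\{1,\dots,B\}$. A subset of $[B]$ with $J$ elements is \emph{ordered} by a labeling $\tau:[B]\to[R]$ if $\tau$ is strictly increasing on at least $3\sqrt J$ of its elements.

\begin{lemma}\label{lem:order}
Let $J$ be a sufficiently large integer, $N=3J^4$ and $\delta=1/(4J^3\ln J)$. For all sufficiently large $B$ and $R=\lfloor B^\delta\rfloor$, there is a list of $m\ge(1-4/J)NB/J$ subsets of $[B]$, each of size $J$, such that
\begin{itemize}
\item[(a)] every element belongs to at most $N$ of the sets, and
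\item[(b)] every labeling $\tau:[B]\to[R]$ orders at most $5m/J$ of the sets.
\end{itemize}
\end{lemma}
\emph{Proof:} Put $d=\lfloor\frac12\log_JB\rfloor$ and $Q=J^3$. Let $B'$ be the largest multiple of $QJ^d$ that is at most $B$. For large $B$ we have $B'\ge(1-1/J)B$. Cut $[B']$ into $J^d\le\sqrt B$ equal intervals, called blocks, and index them in order by the words of $[J]^d$.

Draw a random set as follows. Choose $i\in[d]$ and then a word $z\in[J]^{i-1}$ uniformly. Independently for each $l\in[J]$, choose $u_l$ uniformly from the blocks whose index starts with $zl$. Then $u_1<\dots<u_J$, and each element of $[B']$ is included with probability $J/B'$.

\emph{One labeling.} Fix $\tau$. Let $P_z$ be the distribution of $\tau(u)$ when $u$ is uniform in the blocks whose index starts with $z$. For $u$ uniform in $[B']$, the mutual information between $\tau(u)$ and the index of its block is at most $\ln R$. The chain rule over the $d$ letters gives
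\[
\E_{i,z}\sum_{l=1}^J\mathrm{KL}(P_{zl}\,\|\,P_z)\le\frac{J\ln R}{d}\le4\delta J\ln J=\frac1{J^2}.
\]
By the inequalities of Pinsker and Jensen, the law of $(\tau(u_1),\dots,\tau(u_J))$ given $(i,z)$ is on average within total variation distance $1/J$ of $J$ independent draws from $P_z$. Such draws have a strictly increasing subsequence of length $t=\lceil3\sqrt J\,\rceil$ with probability at most $\binom Jt/t!\le(e^2/9)^t\le1/J$. So $\tau$ orders the random set with probability at most $2/J$.

\emph{All labelings.} A union bound over $R^B$ labelings would make $N$ grow with $R$, so we compress them first. Sort each block by $\tau$ and cut it into $Q$ equal groups. The \emph{sketch} of $\tau$ records the group of every element, and the least and greatest label in every group. For large $B$ there are at most $Q^BR^{2Q\sqrt B}\le(2Q)^B$ sketches.

Consider two blocks, whose groups have label ranges $[a_x,b_x]$ in the earlier block and $[a'_y,b'_y]$ in the later one. Call the pair of groups $(x,y)$ \emph{undecided} if $b_x\ge a'_y$ and $a_x<b'_y$. For any other pair, the sketch determines whether $\tau(u)<\tau(u')$ for members $u,u'$ of the two groups. If $(x,y)$ is undecided, then $(x+t,y-t)$ is decided for every $t\ge1$, because
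\[
a_{x+t}\ge b_x\ge a'_y\ge b'_{y-t}.
\]
Hence at most $2Q$ of the $Q^2$ pairs are undecided. Given their blocks, $u_1,\dots,u_J$ are independent and uniform. So the random set meets an undecided pair with probability at most $\binom J2\cdot2/Q\le1/J$.

Call a set \emph{suspect} for a sketch if some labeling with that sketch orders it. Fix one labeling with the sketch. A suspect set is ordered by this labeling or meets an undecided pair. The random set is therefore suspect with probability at most $3/J$.

\emph{Sampling.} Draw $m'=\lfloor(1-1/J)NB'/J\rfloor\ge NB/(2J)$ sets independently. By Hoeffding's inequality, the probability that some sketch has more than $4m'/J$ suspect sets is at most
\[
(2Q)^Be^{-2m'/J^2}\le(2J^3e^{-3J})^B<1/3 .
\]
Delete every set that contains an element lying in more than $N$ sets. For a given element of a given set, the number of other sets containing it is binomial with mean at most $(1-1/J)N$. By Chebyshev's inequality, the set is deleted with probability at most $J\cdot J^2/N=1/(3J)$. So with probability at least $2/3$, at most $m'/J$ sets are deleted. An outcome in which both bounds hold gives the required list. $\Box$

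\medskip
We now define the gadget. Put
\[
j=\eta J,\qquad \bar d=\lfloor(1-\eta)j\rfloor,\qquad p=\frac1{\eta j},\qquad F=\lceil2J/\eta\rceil,\qquad q=F^2,
\]
where $J$ is large enough that $p<1$. Consider the tree of all sequences $((l_1,o_1),\dots,(l_i,o_i))$ with $0\le i\le\bar d$, \emph{ports} $l_1<\dots<l_i$ in $[J]$, and \emph{outcomes} $o_1,\dots,o_i$ in $[q]$. The parent of a sequence is obtained by deleting its last entry. The nonempty sequences are called \emph{hubs}.

Mark each hub of depth $i$ independently with probability $1/(j-i+1)$, which is at most $p$. A hub is \emph{first} in a marking if it is marked and none of its proper ancestors is. By a telescoping product, every hub is first with probability exactly $1/j$.

The gadget $H$ has a node of weight $0$ for each hub and a node of weight $\Pr[\omega]$ for each marking $\omega$. There is an edge of probability $1$ from a hub to $\omega$ if the hub is first in $\omega$. There are no other edges. Thus the hubs on one branch of the tree cover disjoint sets, each of weight $1/j$.

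A \emph{move at port $l$} is specified by its \emph{base}, a sequence $x$ of length less than $\bar d$ whose ports are all less than $l$. It triggers each of the $q$ hubs $(x,(l,o))$, $o\in[q]$, with probability $\eta/q$.

\begin{lemma}\label{lem:cover}
If a set $Z$ of hubs has at most $s$ members on every branch, then the weight that it covers is at most
\[
1-\exp\Big(-\frac{|Z|}{j(1-p)^s}\Big).
\]
\end{lemma}
\emph{Proof:} Let $p_x$ be the marking probability of hub $x$. Condition on the marks outside $Z$, and let $Z'$ consist of the hubs in $Z$ with no marked ancestor outside $Z$. The marking is covered only if some hub in $Z'$ is marked. This has conditional probability
\[
1-\prod_{x\in Z'}(1-p_x)\le1-\exp\Big(-\frac1{1-p}\sum_{x\in Z'}p_x\Big).
\]
Each $x\in Z$ has at most $s-1$ proper ancestors in $Z$, so
\[
\frac1j=\Pr[x\text{ is first}]\ge p_x\Pr[x\in Z'](1-p)^{s-1}.
\]
Jensen's inequality completes the proof. $\Box$

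\begin{theorem}\label{thm:top}
For every $\rho\in(1-1/e,1]$ there are $c,\delta>0$ with the following property. For all $B\ge1/c$ and $n\ge B/c$, there is a network on $n$ nodes with $\OPT\ge cn$ on which every policy with ratio $\rho$ has expected delay at least $cB^{\delta}\cdot n/B$.
\end{theorem}
\emph{Proof:} Choose $\eta$ so that $1-1/e+9\eta<\rho(1-4\eta)$. Then choose $J$ sufficiently large in terms of $\eta$, and take $N$, $\delta$, $R$ and the list from Lemma~\ref{lem:order}.

Create one copy of the gadget for each set in the list. The $l$-th smallest element of the set \emph{owns} port $l$ of that copy. For each $u\in[B]$, there is a bundle for every way of choosing at most one move at each port owned by $u$. Since $m\le NB/J$ and
\begin{equation}\label{eq:load2}
\frac{NB}{m}\le\frac{J}{1-4/J}\le2J,
\end{equation}
condition \eqref{eq:design} holds with $C$ independent of $B$.

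\emph{A policy that waits.} Keep a current sequence for each copy, initially empty. For $u=1,\dots,B$, seed one control node of $u$ and wait for full feedback. At each port owned by $u$, play the move whose base is the current sequence of that copy, unless this sequence already has length $\bar d$. If the move triggers any hubs, one of them becomes the current sequence.

Each move succeeds with probability at least $1-e^{-\eta}\ge\eta-\eta^2/2$, while $\bar d\le(\eta-\eta^2)J$. For large $J$, a copy therefore reaches length $\bar d$ with probability at least $1-\eta$. Its value is then at least $\bar d/j\ge1-2\eta$. By Lemma~\ref{lem:assembly}(a), $\OPT\ge(1-4\eta)n/2$.

\medskip
Now consider a policy that seeds only in the first $R$ epochs. A \emph{chain} is a sequence of moves played in one copy whose ports and epochs are both strictly increasing.

\emph{Most copies have only short chains.} Fix a run, and put $\kappa=\lceil J^{1/4}\rceil$. Call $u\in[B]$ \emph{heavy} if more than $\kappa$ of its control nodes are seeded. At most $B/\kappa$ elements are heavy. By \eqref{eq:load2}, all but $\eta m$ copies have at most $2J/(\eta\kappa)$ ports with heavy owners.

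For $i\in[\kappa]$, let $\tau_i(u)\in[R]$ be the epoch in which a control node of $u$ is seeded for the $i$-th time, or $1$ if this never happens. By Lemma~\ref{lem:order}(b), at most $5\kappa m/J\le\eta m$ sets are ordered by some $\tau_i$. In a chain, the moves that come from the $i$-th seeding of their owners give a sequence on which $\tau_i$ is strictly increasing. Hence in all but $2\eta m$ copies, every chain has length at most
\[
s=\frac{2J}{\eta\kappa}+3\kappa\sqrt J .
\]

\emph{Hubs on a common branch come from a chain.} Fix a copy. Call a move \emph{counted} if it is among the first $F$ moves played in the copy and is played before the copy is spoiled. Let $Z$ be the set of hubs triggered by counted moves.

Say that an \emph{accident} occurs if there are two counted moves $\mu,\mu'$ such that the epoch of $\mu'$ is at most that of $\mu$, and $\mu$ triggers the base of $\mu'$ or an ancestor of that base. For any two counted moves with this order of epochs, the edges of $\mu$ are still unexposed when the later of the two is played. At most one of the $q$ hubs that $\mu$ can trigger lies on the path from the root to the base of $\mu'$. A union bound over the positions of the two moves shows that an accident has probability at most $F^2\eta/q=\eta$.

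Suppose that there is no accident, and that $x_1,\dots,x_t\in Z$ lie on one branch in order of depth. Let the counted move $\mu_i$ trigger $x_i$. Then $x_i$ is the base of $\mu_{i+1}$ or an ancestor of it. So $\mu_{i+1}$ has a larger port and a later epoch than $\mu_i$, and $\mu_1,\dots,\mu_t$ is a chain.

\emph{The average value.} By \eqref{eq:load2}, at most $\eta m$ copies receive more than $F$ moves. The expected fraction of copies with a chain longer than $s$, more than $F$ moves, or an accident is therefore at most $4\eta$. In every other unspoiled copy, $Z$ is the set of active hubs and Lemma~\ref{lem:cover} applies.

The edges of a counted move are unexposed when it is played, so it triggers $\eta$ hubs in expectation. By \eqref{eq:load2}, the average of $\E|Z|$ over the copies is at most $j/(1-4/J)$. By Jensen's inequality, the expected average value, with spoiled copies counted as $0$, is at most
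\[
1-\exp\Big(-\frac{1}{(1-4/J)(1-p)^s}\Big)+4\eta .
\]
Since $ps=O(\eta^{-3}J^{-1/4})$, this is at most $1-1/e+5\eta$ for large $J$.

By Lemma~\ref{lem:assembly}(b), every policy with expected delay at most $\eta RT$ has
\[
f(\pi)\le(1-1/e+9\eta)n/2<\rho\,\OPT .
\]
Finally, $RT=\Omega(B^\delta\cdot n/B)$. $\Box$

\medskip
\noindent\textbf{Implications of the results.} Let $\mathcal D_\rho(n,B)$ be the least expected delay with which ratio $\rho$ can be achieved, in the worst case over uniform-cost networks with $n$ nodes and budget $B$. The definition of $\Gamma$ and the three theorems give three regimes.

\begin{corollary}
Fix $\rho\in(0,1]$, and let $B$ and $n/B$ exceed a sufficiently large constant depending on $\rho$. With implied constants that depend only on $\rho$:
\begin{itemize}
\item if $\rho\le1/\Gamma$, then $\mathcal D_\rho(n,B)=0$;
\item if $1/\Gamma<\rho<1-1/e$, then $\mathcal D_\rho(n,B)$ is $\Omega(n/B)$ and $O\big((n/B)\log(n/B)\big)$;
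\item if $\rho>1-1/e$, then $\mathcal D_\rho(n,B)\ge B^{\Omega(1)}\cdot n/B$.
\end{itemize}
\end{corollary}

\section{Conclusion}
Under the independent cascade model with uniform costs, every fixed ratio below $1-1/e$ can be reached with a delay equal to the return per seed, up to a constant and a logarithm. In the worst case this is optimal up to the logarithm for every such ratio that needs any waiting, and ratios above $1-1/e$ cost a further polynomial factor in the budget.

We have not determined whether the factor $\log(n/B)$ is necessary, or what happens at the ratio $1-1/e$ itself. The exponent $\delta$ in Theorem~\ref{thm:top} is small, and its best value is open. Our lower bounds also leave open whether undirected networks allow shorter delays.

\end{document}
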